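\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}

\title{Posterior-Mean Recovery by Gaussian Attention:\\ A Short Proof via Lipschitz Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smart, Ganguly, Metya, Morozov and Sengupta proved that Gaussian self-attention, followed by one cross-attention step, recovers the Bayes posterior mean from noisy samples for every prior in a class $\cA_\tau$, and that this class contains all Gaussian priors. We give a short, self-contained proof of both statements. Earlier arguments on unbounded space control the attention drift by a logarithmic modulus of continuity. We show that the logarithm is unnecessary: in mean, the drift is Lipschitz at every nondegenerate Gaussian law, against any other law with a finite first moment. This follows from a pointwise bound on a quotient and a split into two cases. The same pointwise bound handles the compactly supported dynamics and the posterior readout, and the linear Gronwall inequality completes the argument.
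\end{abstract}

% ============================================
\section{Introduction}
% ============================================

The attention layers of a transformer \citep{vaswani} can be read as a system of interacting particles \citep{sander,geshkovski}, and also as a denoiser acting on its context \citep{smart25,rosu}. \citet{smart26} joined these two readings through empirical Bayes \citep{robbins}. In their scheme, self-attention moves a cloud of noisy tokens toward the unknown prior, and a last attention step averages against the resulting cloud. Their main theorem says that this average converges to the Bayes posterior mean for a class of priors $\cA_\tau$ which includes every Gaussian.

The difficulty lies in the Gaussian assertion. The attention drift is a quotient whose denominator tends to zero at infinity, so the usual stability constants on a ball blow up with the radius. Two ways around this are known. \citet{smart26} extract a limit of the truncated flows by compactness, show that it is a weak solution, and identify it by an Osgood uniqueness argument. \citet{gs} use an integrated kernel estimate to build a well-posedness and H\"older stability theory for all laws with a first moment. Both routes pass through a logarithmic modulus of continuity.

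We show that the classical coupling argument of \citet{dobrushin} is enough. The paper contributes the following.

\begin{enumerate}
\item We isolate \textbf{one pointwise inequality} for the drift, whose constant depends on only one of the two laws being compared (Proposition~\ref{prop:point}). It controls both stages of the estimator.

\item We deduce a \textbf{Lipschitz estimate at a Gaussian law} (Proposition~\ref{prop:gauss}). This is the new step. It removes the logarithm and the second-moment hypothesis from the central estimate of \citep[Lemma~E.18]{smart26}.

\item We obtain the \textbf{full recovery theorem}, for all of $\cA_\tau$ and for Gaussian priors of any rank (Theorem~\ref{thm:main}). The proof uses no compactness of solution curves, no uniqueness theory for weak solutions and no nonlinear Gronwall lemma. The only noncompact solution we have to construct is an explicit Gaussian one.
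\end{enumerate}

All proofs are in Appendix~\ref{app}. They use no result of \citep{smart26} or \citep{gs}.

% ============================================
\section{Problem formulation and background}
% ============================================

\paragraph{Notation.}
Let $\cP_1$ be the set of probability measures $\mu$ on $\R^d$ with $|\mu|_1:=\int|z|\,\mu(dz)<\infty$. Its metric is $W_1(\mu,\nu)=\min\EE|U-V|$, the minimum being over couplings $U\sim\mu$, $V\sim\nu$. We write $B_R=\{|x|\le R\}$, and $\cP(B_R)$ for the laws supported in $B_R$. The hard truncation of $\mu$ is $\mu^{[R]}=\mathbf 1_{B_R}\mu/\mu(B_R)$. For $\beta>0$ put $K(u)=e^{-\beta|u|^2/2}$ and
\[
D_\mu(x)=\int K(z-x)\,\mu(dz),\qquad
H_\mu(x)=\int (z-x)K(z-x)\,\mu(dz).
\]
The Gaussian attention drift is
\[
X_\beta[\mu]=\frac{H_\mu}{D_\mu}=\frac1\beta\nabla\log D_\mu .
\]

\paragraph{The two-stage denoiser.}
Fix a noise variance $\tau>0$, and let $\gamma_\tau$ be the density of $\cN(0,\tau I)$. If clean tokens have law $P_0\in\cP_1$, then noisy tokens have law $f_0=\gamma_\tau*P_0$.

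\begin{description}
\item[Stage 1.] Starting from $N$ tokens, solve
\begin{equation}\label{eq:particles}
\dot z_i(t)=X_\beta[\mu_t](z_i(t)),\qquad \mu_t=\frac1N\sum_{j=1}^N\delta_{z_j(t)},\qquad 0\le t\le T_\beta:=\frac{\beta\tau}2 .
\end{equation}
\item[Stage 2.] Answer a query $y$ with $m_{\mu_{T_\beta}}(y)$, where
\begin{equation}\label{eq:m}
m_\mu(y):=\frac{\int z\,\gamma_\tau(y-z)\,\mu(dz)}{\int\gamma_\tau(y-z)\,\mu(dz)}=y+X_{1/\tau}[\mu](y).
\end{equation}
\end{description}
The target is the Bayes denoiser $m_{P_0}$.

\paragraph{Flows and admissible priors.}
A \emph{flow} is a continuous curve in $\cP_1$ of the form $\mu_t=(\Phi_t)_\#\mu_0$, where the maps $\Phi_t$ are Borel and, for each $x\in\operatorname{supp}\mu_0$, the path $t\mapsto\Phi_t(x)$ is a $C^1$ solution of
\[
\dot z=X_\beta[\mu_t](z),\qquad z(0)=x .
\]
Every law in $\cP(B_R)$ starts exactly one flow in $\cP(B_R)$, and for an empirical measure this flow is \eqref{eq:particles} (Lemma~\ref{lem:compact}). We denote by $f_t^{\beta,[R]}$ the flow starting from $f_0^{[R]}$. The next definition collects Definitions~E.1--E.3 of \citep{smart26}.

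\begin{definition}[The class $\cA_\tau$]
A prior $P_0\in\cP_1$ lies in $\cA_\tau$ if there are curves $f^\beta\in C([0,T_\beta];\cP_1)$, one for each $\beta>0$, which start at $f_0$ and have the following properties.
\begin{itemize}
\item[(A1)] Each is a weak solution of finite action. That is, $\int_0^{T_\beta}\!\int|X_\beta[f_t^\beta]|\,df_t^\beta\,dt<\infty$, and
\[
\int\phi\,df_t^\beta-\int\phi\,df_0=\int_0^t\!\int\nabla\phi\cdot X_\beta[f_s^\beta]\,df_s^\beta\,ds
\qquad(\phi\in C_c^1(\R^d),\ t\le T_\beta).
\]
\item[(A2)] For each $\beta$, $\ \sup_{t\le T_\beta}W_1(f_t^{\beta,[R]},f_t^\beta)\to0$ as $R\to\infty$.
\item[(A3)] $W_1(f_{T_\beta}^\beta,P_0)\to0$ as $\beta\to\infty$.
\end{itemize}
\end{definition}

% ============================================
\section{Lipschitz control of the attention drift at a reference law}
% ============================================

Every comparison in the proof is between a reference law $\nu$ that we know and a law $\mu$ about which we know little. We therefore want a bound in which the denominator $D_\mu$ does not appear.

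\begin{proposition}[Pointwise drift bound]\label{prop:point}
For all $\mu,\nu\in\cP_1$ and $x,y\in\R^d$,
\begin{align}
|X_\beta[\mu](x)|&\le|x|+|\mu|_1,\label{eq:growth}\\
|X_\beta[\mu](x)-X_\beta[\nu](y)|&\le w_\nu(y)\,\bigl(|x-y|+W_1(\mu,\nu)\bigr),\label{eq:point}
\end{align}
where $w_\nu(y):=\bigl(2+\sqrt\beta\,(|y|+|\nu|_1)\bigr)/D_\nu(y)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

The weight $w_\nu$ is continuous, so it is bounded on balls. This suffices for Stage~2 and for compactly supported particles. For a Gaussian reference the weight is unbounded, but after averaging it can be replaced by a constant.

\begin{proposition}[Lipschitz estimate at a Gaussian law]\label{prop:gauss}
Let $g=\cN(a,\Gamma)$, where $\lambda_-I\preceq\Gamma\preceq\lambda_+I$ and $\lambda_->0$. There is a finite $L=L(d,\beta,\lambda_-,\lambda_+)$ such that, for every $\mu\in\cP_1$ and every coupling $U\sim\mu$, $V\sim g$,
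\[
\EE\bigl|X_\beta[\mu](U)-X_\beta[g](V)\bigr|\le L\,\EE|U-V| .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:drift}.
\end{proof}

The idea is as follows. Since $D_g$ is a wider Gaussian than $g$, the weight $w_g$ is integrable against $g$, and it remains so after a slight dilation. If $U$ is at most slightly farther from the center than its partner $V$, then $w_g(U)$ is bounded by the dilated weight at $V$. Otherwise $|U-V|$ is at least a fixed fraction of the distance from $U$ to the center, and the crude bound \eqref{eq:growth} is already good enough.

% ============================================
\section{Sequential posterior-mean recovery}
% ============================================

Part (i) below is Theorem~5.1 of \citep{smart26}, and part (ii) is their Corollary~E.23. Together they give the guarantee for Gaussian priors, their Theorem~E.24.

\begin{theorem}[Sequential recovery, \citet{smart26}]\label{thm:main}
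Fix $\tau>0$.
\begin{itemize}
\item[(i)] Let $P_0\in\cA_\tau$, and let $\mu_t^{N,\beta,[R]}$ be the empirical measure of \eqref{eq:particles} started from $N$ independent samples of $f_0^{[R]}$. For every $M<\infty$,
\[
\lim_{\beta\to\infty}\limsup_{R\to\infty}\limsup_{N\to\infty}\;
\EE\sup_{|y|\le M}\bigl|m_{\mu_{T_\beta}^{N,\beta,[R]}}(y)-m_{P_0}(y)\bigr|=0 .
\]
The supremum also tends to zero in probability, with the limits taken in this order.
\item[(ii)] Every Gaussian law $P_0=\cN(a,\Sigma_0)$, with $a\in\R^d$ and $\Sigma_0\succeq0$, lies in $\cA_\tau$.
\end{itemize}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:compact} and part (ii) in Appendix~\ref{app:gauss}. Proposition~\ref{prop:gauss} allows $\mu$ to be an empirical measure, so for Gaussian priors the same argument gives a deterministic bound in which no truncation occurs.

\begin{corollary}[Gaussian priors, arbitrary tokens]\label{cor:direct}
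Let $P_0=\cN(a,\Sigma_0)$. There are finite constants $C_M=C(M,\tau,P_0)$ and $C_\beta=C(d,\beta,\tau,\Sigma_0)$ such that every solution of \eqref{eq:particles}, for any $N$ and any initial tokens, satisfies
\[
\sup_{|y|\le M}|m_{\mu_{T_\beta}}(y)-m_{P_0}(y)|
\le C_M\Bigl(C_\beta\,W_1(\mu_0,f_0)+\sqrt d\,(\tau/\beta)^{1/4}\Bigr).
\]
In particular, for independent samples of $f_0$ the expected error vanishes as $N\to\infty$ and then $\beta\to\infty$.
\end{corollary}

% ============================================
\section{Related work}
% ============================================

\textbf{The original proof.}
The model, the class $\cA_\tau$ and Theorem~\ref{thm:main} are due to \citet{smart26}. We keep their decomposition of the error into sampling, truncation and bias. We also reuse, with proofs, three of their observations: the correlation inequality behind \eqref{eq:growth} (their Lemma~E.12), the gap between the decay rates of $g$ and $D_g$ (Lemma~E.15), and the explicit Gaussian flow (Lemma~E.10). To compare drifts at distance $\delta=W_1(\mu,g)$, they cut space at a radius of order $\sqrt{\log(1/\delta)}$, and that radius enters their bound. We compare each point with its own partner in the coupling, so no radius has to be chosen. Proposition~\ref{prop:gauss} and one use of Gronwall's inequality then replace the nine statements from their Proposition~E.13 to their Corollary~E.21.

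\medskip\noindent
\textbf{Attention dynamics on unbounded space.}
The closest later work is that of \citet{gs}; our comparison rests on the results and proof outline given in their Section~1. They bound the normalized kernel in an integrated sense by decomposing space into cubes, derive a logarithmic modulus of continuity, and prove well-posedness on $\cP_1$ with stability of H\"older exponent $e^{-C_dT}$ (their Theorem~1.1). This gives (A1) and (A2) for every prior in $\cP_1$, and hence a second route to Theorem~\ref{thm:main}. With a further exponential-moment estimate they prove untruncated recovery of Gaussian priors in the joint regime $\beta\le c\log N$ (their Theorem~1.11). The last sentence of Corollary~\ref{cor:direct} is therefore not new. Table~\ref{tab} compares the three routes. For dot-product attention, \citet{cole} prove H\"older continuity on sub-Gaussian laws by truncation. Preservation of Gaussian laws appears in \citet{carreira} for blurring mean shift and in \citet{castin} for several forms of attention.

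\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & \citet{smart26} & \citet{gs} & This paper\\
\midrule
Small denominators & cutoffs and tail transfer & integrated bound on cubes & two cases, pointwise\\
Modulus for the drift & $\delta\sqrt{\log(1/\delta)}$ & logarithmic & $\delta$\\
Removing truncation & compactness and & well-posedness and & linear Gronwall\\
 & weak--strong uniqueness & H\"older stability on $\cP_1$ & inequality\\
\bottomrule
\end{tabular}
\caption{Three proofs of property (A2) for Gaussian priors.}
\label{tab}
\end{table}

\medskip\noindent
\textbf{Mean-field limits and Bayesian stability.}
Lemma~\ref{lem:compare} is the argument of \citet{dobrushin}. Solving for the characteristic map in a space of continuous functions is also classical; see \citet{golse}. Rearranging a difference of two quotients so that only the reference denominator remains is a standard device in particle filtering \citep{crisan}. Stability of posteriors under perturbations of the prior is studied in general by \citet{sprungk}. Lemma~\ref{lem:sample} is well known, and \citet{fg} give rates for its sampling part.

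% ============================================
\section{Discussion}
% ============================================

The recovery theorem never requires a stability estimate between two arbitrary noncompact laws. In each comparison one side is compactly supported, or is a Gaussian, or is the fixed prior observed on a bounded set of queries. An estimate whose constant depends only on that side is linear in all three cases. As a by-product, at fixed $\beta$ and on a fixed time interval, particles sampled from a nondegenerate Gaussian approach the mean-field flow at the same $W_1$ rate as the initial sample; see \eqref{eq:gstab}.

\subsection*{Limitations}

\textbf{Scope.}
We have not optimized the dependence of $C_\beta$ on $\beta$. We do not recover the joint limits of \citep{gs} or their theory for general initial laws, and we exhibit no new members of $\cA_\tau$.

\medskip\noindent
\textbf{Dependence on the reference law.}
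No single constant in Proposition~\ref{prop:gauss} can serve all reference laws. On the line, take $(1-p)\delta_0+p\delta_x$ with $p/(1-p)=e^{-\beta r^2/2}$. The atom at $x$ has velocity $-x/(1+e^{\beta(x^2-r^2)/2})$. Its derivative at $x=r$ is $\beta r^2/4-1/2$, which is unbounded in $r$.

\appendix

% ============================================
\section{Drift Estimates, Flows, and Posterior-Mean Recovery}\label{app}
% ============================================

\subsection{Mathematical preliminaries}

We use three textbook facts.
\begin{itemize}
\item $W_1$ is a metric on $\cP_1$, and optimal couplings exist \citep[Chapters~4 and~6]{villani}.
\item (Gronwall.) If $u\ge0$ is bounded and measurable on $[0,T]$ and $u(t)\le c+L\int_0^tu$, with $c,L\ge0$, then $u(t)\le ce^{Lt}$.
\item (Picard--Lindel\"of.) If a vector field on a Banach space is Lipschitz on bounded sets, then each initial point has a unique maximal forward trajectory. If that trajectory stays bounded, it is defined for all $t\ge0$.
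\end{itemize}
The next two lemmas are standard as well.

\begin{lemma}[Comparison of flows]\label{lem:compare}
Let $\mu_t$ and $\nu_t$ be flows on $[0,T]$. Suppose that
\[
\EE|X_\beta[\mu_t](U)-X_\beta[\nu_t](V)|\le L\,\EE|U-V|
\]
for every $t\le T$ and every coupling $U\sim\mu_t$, $V\sim\nu_t$. Then $W_1(\mu_t,\nu_t)\le e^{Lt}W_1(\mu_0,\nu_0)$.
\end{lemma}

\begin{proof}
Move an optimal coupling $(U_0,V_0)$ of $\mu_0,\nu_0$ along the two flows. This gives couplings $(U_t,V_t)$ of $\mu_t,\nu_t$. The function $u(t)=\EE|U_t-V_t|\le|\mu_t|_1+|\nu_t|_1$ is bounded on $[0,T]$. Integrating the two characteristic equations gives $u(t)\le W_1(\mu_0,\nu_0)+L\int_0^tu$. Apply Gronwall's inequality and use $W_1(\mu_t,\nu_t)\le u(t)$.
\end{proof}

\begin{lemma}[Truncation and sampling]\label{lem:sample}
Let $\nu\in\cP_1$, and let $\nu^N$ be the empirical measure of $N$ independent samples of $\nu$. Then $W_1(\nu^{[R]},\nu)\to0$ as $R\to\infty$, and $\EE W_1(\nu^N,\nu)\to0$ as $N\to\infty$.
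\end{lemma}

\begin{proof}
Draw $Z\sim\nu$, and replace it by an independent sample of $\nu^{[R]}$ if $|Z|>R$. The result has law $\nu^{[R]}$, and the mean displacement is at most $\eta_R:=2\int_{|z|>R}|z|\,d\nu$, which tends to zero.

Applying this replacement to every sample changes $\EE W_1(\nu^N,\nu)$ by at most $2\eta_R$. So for the second claim we may assume $\nu\in\cP(B_R)$. Divide $B_R$ into Borel cells $Q_1,\dots,Q_k$ of diameter at most $\varepsilon$. Matching as much mass as possible within each cell gives
\[
\EE W_1(\nu^N,\nu)\le\varepsilon+R\sum_{j=1}^k\EE|\nu^N(Q_j)-\nu(Q_j)|\le\varepsilon+RkN^{-1/2}.
\]
Let $N\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{The two drift estimates}\label{app:drift}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
Take an optimal coupling $Z\sim\mu$, $Z'\sim\nu$, and put
\[
A=Z-x,\qquad B=Z'-y,\qquad \delta=|x-y|+W_1(\mu,\nu)\ge\EE|A-B| .
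\]
Then $D_\mu(x)=\EE K(A)$ and $H_\mu(x)=\EE[AK(A)]$, and likewise for $\nu$, $y$ and $B$.

Let $\tilde A$ be an independent copy of $A$. Since $K$ is radially decreasing, $(|A|-|\tilde A|)(K(A)-K(\tilde A))\le0$. Taking expectations gives $\EE[|A|K(A)]\le\EE|A|\;\EE K(A)$, so $|X_\beta[\mu](x)|\le\EE|A|$. This proves \eqref{eq:growth}. As $\EE|A|\le\EE|B|+\delta$, it also gives
\begin{equation}\label{eq:growth2}
|X_\beta[\mu](x)|\le|y|+|\nu|_1+\delta .
\end{equation}

The function $K$ takes values in $(0,1]$ and is $\sqrt\beta$-Lipschitz. The map $u\mapsto uK(u)$ is $1$-Lipschitz, because its symmetric Jacobian $K(u)(I-\beta uu^\top)$ has its eigenvalues in $\{e^{-s/2},(1-s)e^{-s/2}\}\subset[-1,1]$, where $s=\beta|u|^2$. Hence
\begin{equation}\label{eq:HD}
|H_\mu(x)-H_\nu(y)|\le\delta,\qquad |D_\mu(x)-D_\nu(y)|\le\min\{1,\sqrt\beta\,\delta\}.
\end{equation}
Now write
\[
D_\nu(y)\bigl(X_\beta[\mu](x)-X_\beta[\nu](y)\bigr)
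=\bigl(H_\mu(x)-H_\nu(y)\bigr)+\bigl(D_\nu(y)-D_\mu(x)\bigr)X_\beta[\mu](x).
\]
By \eqref{eq:growth2} and \eqref{eq:HD}, the right side has norm at most $\delta+\sqrt\beta\,\delta\,(|y|+|\nu|_1)+\delta$. This is \eqref{eq:point}.
\end{proof}

For $g=\cN(a,\Gamma)$, the formula for a convolution of Gaussians gives
\begin{equation}\label{eq:gdrift}
D_g(x)=\frac{\exp\bigl(-\tfrac12(x-a)^\top(\Gamma+\beta^{-1}I)^{-1}(x-a)\bigr)}{\det(I+\beta\Gamma)^{1/2}},
\qquad
X_\beta[g](x)=-(I+\beta\Gamma)^{-1}(x-a).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The drift commutes with translations, so we may take $a=0$. Constants $C$ depend only on $d,\beta,\lambda_-,\lambda_+$. Put
\[
\delta=\EE|U-V|\ge W_1(\mu,g),\qquad \Delta(x)=|X_\beta[\mu](x)-X_\beta[g](x)| .
\]
By \eqref{eq:gdrift} the field $X_\beta[g]$ is $1$-Lipschitz, so it suffices to prove $\EE\Delta(U)\le C\delta$.

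Let $\|x\|=|\Gamma^{-1/2}x|$, so that $\sqrt{\lambda_-}\,\|x\|\le|x|\le\sqrt{\lambda_+}\,\|x\|$. Let $\alpha=\beta\lambda_+/(1+\beta\lambda_+)<1$, and fix $\theta>1$ with $\alpha\theta^3<1$, say $\theta=\alpha^{-1/4}$. Since $(\Gamma+\beta^{-1}I)^{-1}\preceq\alpha\Gamma^{-1}$, formula \eqref{eq:gdrift} shows that
\[
w_g(x)\le C(1+\|x\|)\,e^{\alpha\|x\|^2/2}\le Ce^{\alpha\theta\|x\|^2/2}.
\]
Take any $x,y\in\R^d$. There are two cases.

\smallskip\noindent
\emph{Case 1: $\|x\|\le\max\{1,\theta\|y\|\}$.} Then $\|x\|^2\le1+\theta^2\|y\|^2$. Inequality \eqref{eq:point}, with both points equal to $x$, gives
\[
\Delta(x)\le w_g(x)\,\delta\le C\delta\,e^{\alpha\theta^3\|y\|^2/2}.
\]

\noindent
\emph{Case 2: $\|x\|>\max\{1,\theta\|y\|\}$.} Then $\|x-y\|\ge(1-\theta^{-1})\|x\|$ and $\|x\|>1$, so $1+|x|\le C|x-y|$. Inequality \eqref{eq:growth} and $|\mu|_1\le|g|_1+\delta$ give
\[
\Delta(x)\le2|x|+2|g|_1+\delta\le C|x-y|+\delta .
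\]

In both cases,
\[
\Delta(x)\le C|x-y|+C\delta\,e^{\alpha\theta^3\|y\|^2/2}.
\]
Substitute $(x,y)=(U,V)$ and take expectations. The vector $\Gamma^{-1/2}V$ is standard normal, so $\EE e^{\alpha\theta^3\|V\|^2/2}=(1-\alpha\theta^3)^{-d/2}$. Therefore $\EE\Delta(U)\le C\delta$.
\end{proof}

\subsection{Compactly supported flows and recovery for admissible priors}\label{app:compact}

\begin{lemma}[Flows in a ball]\label{lem:compact}
Each $\mu_0\in\cP(B_R)$ starts a unique flow $(\mu_t)_{t\ge0}$ in $\cP(B_R)$. If $\mu_0$ is an empirical measure, this flow is given by \eqref{eq:particles}. Any two flows in $\cP(B_R)$ satisfy
\begin{equation}\label{eq:cstab}
W_1(\mu_t,\nu_t)\le e^{2L_Rt}\,W_1(\mu_0,\nu_0),\qquad L_R:=(2+2\sqrt\beta R)\,e^{2\beta R^2}.
\end{equation}
\end{lemma}

\begin{proof}
If $\nu\in\cP(B_R)$, then $w_\nu\le L_R$ on $B_R$. By \eqref{eq:point}, Lemma~\ref{lem:compare} applies with $L=2L_R$. This gives \eqref{eq:cstab} and uniqueness.

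For existence, consider the vector field $\cV(\Phi)=X_\beta[\Phi_\#\mu_0]\circ\Phi$ on the Banach space $C(B_R;\R^d)$. Since $W_1(\Phi_\#\mu_0,\Psi_\#\mu_0)\le\|\Phi-\Psi\|_\infty$, inequality \eqref{eq:point} shows that $\cV$ is $2L_r$-Lipschitz on $\{\|\Phi\|_\infty\le r\}$ for every $r$. Let $\Phi_t$ be the maximal solution of $\dot\Phi_t=\cV(\Phi_t)$ with $\Phi_0=\mathrm{Id}$. Each value of $\Phi+\cV(\Phi)$ is a weighted average of values of $\Phi$, so
\[
\Bigl\|\frac{d}{dt}(e^t\Phi_t)\Bigr\|_\infty=e^t\|\Phi_t+\cV(\Phi_t)\|_\infty\le\|e^t\Phi_t\|_\infty .
\]
Gronwall's inequality gives $\|\Phi_t\|_\infty\le R$. Thus the solution is global, and $(\Phi_t)_\#\mu_0$ is a flow in $\cP(B_R)$.

If $\mu_0$ is empirical, the points $\Phi_t(z_i(0))$ solve \eqref{eq:particles}. That system has a smooth right side, so it has no other solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
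Apply \eqref{eq:point} with $1/\tau$ in place of $\beta$, with $x=y$ and with $\nu=P_0$. Let $C_M$ be the maximum over $B_M$ of the corresponding weight $w_{P_0}$; it depends only on $M,\tau,P_0$. By \eqref{eq:m},
\begin{equation}\label{eq:readout}
\sup_{|y|\le M}|m_\mu(y)-m_{P_0}(y)|\le C_M\,W_1(\mu,P_0)\qquad\text{for every }\mu\in\cP_1 .
\end{equation}
By the triangle inequality and \eqref{eq:cstab}, the expectation in the theorem is therefore at most
\[
C_M\Bigl(e^{2L_RT_\beta}\,\EE W_1\bigl(\mu_0^{N,\beta,[R]},f_0^{[R]}\bigr)
+W_1\bigl(f_{T_\beta}^{\beta,[R]},f_{T_\beta}^\beta\bigr)
+W_1\bigl(f_{T_\beta}^\beta,P_0\bigr)\Bigr).
\]
The first term vanishes as $N\to\infty$ by Lemma~\ref{lem:sample}, the second as $R\to\infty$ by (A2), and the third as $\beta\to\infty$ by (A3). Markov's inequality gives the convergence in probability.
\end{proof}

\subsection{Gaussian priors are admissible and recoverable}\label{app:gauss}

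\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose orthonormal coordinates in which $\Sigma_0=\operatorname{diag}(s_1,\dots,s_d)$, with $s_i\ge0$. Let $\lambda_i$ solve
\begin{equation}\label{eq:lambda}
\dot\lambda_i=-\frac{2\lambda_i}{1+\beta\lambda_i}=-\frac2\beta+\frac{2}{\beta(1+\beta\lambda_i)},\qquad\lambda_i(0)=s_i+\tau .
\end{equation}
While $\lambda_i>0$ we have $-2\lambda_i\le\dot\lambda_i\le0$. So $\lambda_i$ exists for all $t\ge0$, decreases, and satisfies
\begin{equation}\label{eq:bounds}
\tau e^{-2t}\le\lambda_i(t)\le s_i+\tau .
\end{equation}
Put $\Gamma_t=\operatorname{diag}(\lambda_i(t))$ and $f_t^\beta=\cN(a,\Gamma_t)$. This curve is continuous in $\cP_1$ and starts at $f_0$.

\smallskip\noindent
\emph{Property (A1).}
The affine map $\Psi_t(x)=a+\Gamma_t^{1/2}\Gamma_0^{-1/2}(x-a)$ sends $f_0$ to $f_t^\beta$. By \eqref{eq:lambda} and \eqref{eq:gdrift},
\[
\dot\Psi_t=-(I+\beta\Gamma_t)^{-1}(\Psi_t-a)=X_\beta[f_t^\beta]\circ\Psi_t ,
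\]
so $f^\beta$ is a flow. Its action is finite, since $\int|X_\beta[f_t^\beta]|\,df_t^\beta\le(\operatorname{tr}\Gamma_0)^{1/2}$. The weak formulation follows by applying the chain rule to $\phi(\Psi_t(x))$ and integrating in time and against $f_0$.

\smallskip\noindent
\emph{Property (A2).}
Fix $\beta$ and any $T<\infty$. By \eqref{eq:bounds}, Proposition~\ref{prop:gauss} holds for all the laws $f_t^\beta$, $t\le T$, with one constant $L=L(d,\beta,\tau,\Sigma_0,T)$. Lemma~\ref{lem:compare} then gives
\begin{equation}\label{eq:gstab}
\sup_{t\le T}W_1(\mu_t,f_t^\beta)\le e^{LT}\,W_1(\mu_0,f_0)\qquad\text{for every flow }(\mu_t).
\end{equation}
Take $\mu_t=f_t^{\beta,[R]}$. The constant $L$ does not depend on $R$, and $W_1(f_0^{[R]},f_0)\to0$ by Lemma~\ref{lem:sample}.

\smallskip\noindent
\emph{Property (A3).}
Let $\ell_i=\lambda_i(T_\beta)>0$. Integrate \eqref{eq:lambda} over $[0,T_\beta]$, and use $2T_\beta/\beta=\tau$ and $\lambda_i(t)\ge\ell_i$:
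\[
0\le\ell_i-s_i=\frac2\beta\int_0^{T_\beta}\frac{dt}{1+\beta\lambda_i(t)}\le\frac{\tau}{\beta\ell_i}.
\]
Hence $(\ell_i-s_i)^2\le(\ell_i-s_i)\ell_i\le\tau/\beta$, and so $(\sqrt{\ell_i}-\sqrt{s_i})^2\le\ell_i-s_i\le\sqrt{\tau/\beta}$. Coupling $a+\Gamma_{T_\beta}^{1/2}Z$ with $a+\Sigma_0^{1/2}Z$, for a standard normal $Z$, we obtain
\begin{equation}\label{eq:bias}
W_1(f_{T_\beta}^\beta,P_0)\le\Bigl(\sum_{i=1}^d(\sqrt{\ell_i}-\sqrt{s_i})^2\Bigr)^{1/2}\le\sqrt d\,(\tau/\beta)^{1/4}.
\end{equation}
This tends to zero as $\beta\to\infty$, so $P_0\in\cA_\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:direct}]
Finitely many tokens lie in some ball, so $(\mu_t)$ is a flow by Lemma~\ref{lem:compact}. Combine \eqref{eq:readout}, \eqref{eq:gstab} with $T=T_\beta$, and \eqref{eq:bias}. The last assertion follows from Lemma~\ref{lem:sample}.
\end{proof}

\end{document}
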